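# Fixed-Parameter Exact Complexity Certification of a Dual Active-Set Method for Strictly Convex Quadratic Programming

Claude

*Autonomous unpublished manuscript*

***Abstract*—Exact certification of the Goldfarb–Idnani (GI) method divides the parameter set of a strictly convex multiparametric quadratic program (QP) into regions on which the solver takes the same decisions. This paper bounds the number of iterations and of regions without reference to the numbers of variables and constraints. The bounds use a *contact number* $\kappa$, which never exceeds the number of constraints and limits how many of them are active or violated at the optimum of a relaxation. In exact arithmetic and from a cold start, GI takes at most $2^\kappa-1$ iterations under every selection rule, and this value is attained. With $n_\theta$ parameters and the most-violated or first-violated rule, there are at most $(\kappa+n_\theta)^{O(\kappa n_\theta)}$ regions. They can be computed in this time multiplied by a polynomial in the input size. For $n_\theta\le 2^{\kappa/2}$, the region bound is optimal up to a logarithmic factor in the exponent. For linear-quadratic model predictive control (MPC) of a stabilizable and detectable plant with a strictly admissible set-point, both bounds are independent of the horizon if the infinite-horizon cost is finite on the parameter polytope. With the Riccati terminal weight, one certificate is then exact for all sufficiently long horizons.**

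***Index Terms*—Active-set methods, complexity certification, fixed-parameter tractability, model predictive control (MPC), quadratic programming (QP).**

## I. Introduction

An embedded linear MPC controller must solve a QP within every sampling interval. The QP depends on a vector of parameters, such as the state and the references, so a real-time guarantee has to cover a continuum of problems.

Cimini and Bemporad [1] obtained an exact guarantee for the dual active-set method of Goldfarb and Idnani [2]. Their main result [1, Theorem IV.4] states that the iterates are piecewise affine (PWA), and the iteration count piecewise constant, over a finite polyhedral partition of the parameter set. Enumerating the partition gives the exact worst case. Their finiteness argument counts all possible active sets, and they limit the approach to problems of moderate size.

Later work covers block principal pivoting [3], a unified class of primal and dual methods [4], numerical errors [5], and execution time on given hardware [6], [7]. Size remains an obstacle: in [6], the partition for an inverted pendulum grows from 2003 regions at horizon 6 to 1 543 888 at horizon 14. Some restriction must be expected, since for the closely related method of Wolfe it is NP-hard to count the insertions on a single instance [8]. To our knowledge, none of these works bounds the size of an exact certificate by a quantity that can stay fixed while the QP grows.

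Results that are uniform in the MPC horizon are known for other objects. The *solution* of the constrained linear-quadratic regulator stops changing beyond a finite horizon [9], [10]. For first-order methods, there are horizon-independent spectral bounds [11] and a dual method that converges on the infinite-horizon problem [12]. These results do not describe the path of an active-set solver, which may visit many constraints that are inactive at the solution.

This paper strengthens [1, Theorem IV.4] to a quantitative theorem, with no additional assumption on the QP and no change to the solver. The number $m$ of constraints is replaced by a contact number $\kappa\le m$. We prove a sharp bound of $2^\kappa-1$ iterations and, for the two selection rules of [1], a bound of $(\kappa+n_\theta)^{O(\kappa n_\theta)}$ regions. Exact certification is therefore fixed-parameter tractable in $\kappa$ and $n_\theta$. When the constrained signals of a feasible MPC problem are penalized and their set-points are strictly admissible, $\kappa$ is bounded by a multiple of the optimal cost, whatever the horizons and the size of the plant.

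Two classical tools enter the proof. The iteration bound uses the set-pair inequality of Frankl [13] and Kalai [14], in the spirit of the counts of bases with few violated constraints by Clarkson [15] and Matoušek [16]. The passage from one parameter to all parameters uses the diagonal entries of an orthogonal projector, known in statistics as leverages [17].

Sections II and III describe the problem and the solver. Section IV proves the main theorem and bounds the cost of certification. Section V applies the theorem to MPC, Section VI gives lower bounds, and Section VII draws conclusions.

## II. MPC and QP Problem

The motivating problem is the tracking formulation of [1],

$$
\begin{aligned}
\min_{\Delta u}\ &\sum_{t=1}^{N_p}\|W_y(y_t-r)\|^2+\sum_{t=0}^{N_u-1}\big(\|W_u(u_t-u_r)\|^2+\|W_{\Delta u}\Delta u_t\|^2\big)\\
\text{s.t. }&y_t\in\mathbb Y\quad(1\le t\le N_p),\qquad u_t\in\mathbb U,\ \Delta u_t\in\mathbb D\quad(0\le t<N_u).
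\end{aligned}\tag{1}
$$

The outputs are predicted by a linear model, $\Delta u_t=0$ for $t\ge N_u$, and the constraint sets are polyhedra. If $W_{\Delta u}$ is nonsingular, eliminating the states gives

$$
\min_z\ f(z,\theta)=\tfrac12z'Hz+\theta'F'z\qquad\text{s.t.}\quad g(z,\theta)=Gz-W\theta-w\le0,\tag{2}
$$

where $z\in\mathbb R^n$, $H\succ0$, and $G\in\mathbb R^{m\times n}$.

Sections III and IV concern an arbitrary problem (2), with $\theta$ in a nonempty polyhedron $\Theta\subseteq\mathbb R^{n_\theta}$, $n_\theta\ge1$. Neither feasibility nor nondegeneracy is assumed there. Arithmetic is exact throughout, and $\|\cdot\|$ is the Euclidean or spectral norm.

## III. Active-Set Solvers

### A. Preliminaries

Let $\mathcal K=\{1,\dots,m\}$. Index sets used as subscripts select entries, rows, or submatrices, and $\#$ denotes cardinality.

*Definition 1:* For $\mathcal B\subseteq\mathcal K$ and $\theta\in\Theta$, let $z_{\mathcal B}(\theta)$ minimize $f$ subject to $g_{\mathcal B}\le0$, provided these constraints are consistent. The pair $(z_{\mathcal B}(\theta),\theta)$ is a *relaxed optimum*. The *contact set* of a pair $(z,\theta)$ is $\mathcal C(z,\theta)=\{i\in\mathcal K: g_i(z,\theta)\ge0\}$.

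*Definition 2:* The *contact number* of (2) is the least integer $\kappa\ge0$ for which there is an affine map $\phi:\mathbb R^n\times\mathbb R^{n_\theta}\to\mathbb R^m$ that satisfies, at every relaxed optimum,

$$
\phi_i(z,\theta)\ge1\quad\forall i\in\mathcal C(z,\theta),\qquad\|\phi(z,\theta)\|^2<\kappa+1.\tag{3}
$$

The choice $\phi\equiv\mathbf 1$ gives $\kappa\le m$. By (3), the contact set of a relaxed optimum has at most $\kappa$ elements. Reordering or positively scaling the constraints does not change $\kappa$. If $\kappa=0$, the unconstrained minimizer always solves (2), so Section IV assumes $\kappa\ge1$.

### B. Goldfarb–Idnani Algorithm

We write the solver of [1], [2] in the dual variables. Put

$$
z^0(\theta)=-H^{-1}F\theta,\qquad v(\theta)=g(z^0(\theta),\theta),\qquad M=GH^{-1}G'.
$$

A multiplier $\pi\in\mathbb R^m$ corresponds to the point $z=z^0-H^{-1}G'\pi$, at which $g=v-M\pi$.

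Suppose $G_{\mathcal A}$ has full row rank. Let $\pi^{\mathcal A}(\theta)$ equal $M_{\mathcal A\mathcal A}^{-1}v_{\mathcal A}(\theta)$ on $\mathcal A$ and zero elsewhere, and let $g^{\mathcal A}=v-M\pi^{\mathcal A}$. For $p\notin\mathcal A$, define a direction $\delta$ supported on $\mathcal A\cup\{p\}$ and a scalar $\sigma$ by

$$
\delta_p=1,\qquad\delta_{\mathcal A}=-M_{\mathcal A\mathcal A}^{-1}M_{\mathcal Ap},\qquad\sigma=\delta'M\delta=(M\delta)_p.\tag{4}
$$

**Algorithm 1: GI QP Solver [2].**

1. Set $\mathcal A\leftarrow\emptyset$, $\pi\leftarrow0$, $q\leftarrow0$.
2. If $v-M\pi\le0$, return *optimal*.
3. Select $p$ with $(v-M\pi)_p>0$, and set $q\leftarrow q+1$.
4. Compute (4). Define $\alpha_l=-\pi_l/\delta_l$ for each $l\in\mathcal A$ with $\delta_l<0$. If $\sigma>0$, define $\alpha_p=(v-M\pi)_p/\sigma$.
5. If no step size is defined, return *infeasible*.
6. Let $l^*$ index the smallest step size. In a tie prefer $p$, and then the first element of $\mathcal A$. Set $\pi\leftarrow\pi+\alpha_{l^*}\delta$.
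7. If $l^*=p$, add $p$ to $\mathcal A$ and go to Step 2. Otherwise remove $l^*$ from $\mathcal A$ and go to Step 4.

The working set $\mathcal A$ may be ordered by index or by time of insertion. The *most-violated* rule selects in Step 3 the lowest index with the largest violation. The *first-violated* rule selects the lowest violated index. We call these the *standard rules*.

The final value of $q$ is $N(\theta)$, and $N_{\max}=\max_{\theta\in\Theta}N(\theta)$. Let $\mathcal A^q$ and $z^q$ be the working set and primal point at Step 2 after $q$ iterations.

*Lemma III.1 ([2]).* Algorithm 1 terminates with the correct answer. At Step 2, $G_{\mathcal A^q}$ has full row rank, $g_{\mathcal A^q}(z^q,\theta)=0$, and $\pi=\pi^{\mathcal A^q}(\theta)\ge0$. Hence $z^q=z_{\mathcal A^q}(\theta)$. Moreover, $f(z^q,\theta)$ is strictly increasing in $q$.

The last claim holds for degenerate problems too. The dual objective $v'\pi-\frac12\pi'M\pi$ equals $f(z^q,\theta)-f(z^0,\theta)$ at Step 2. Its slope along $\delta$ is the violation of constraint $p$, which stays positive until the step that adds $p$ is completed. That step therefore has positive length.

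*Definition 3:* The *trace* of a run is the sequence of indices chosen in Steps 3 and 6. For a given standard rule, a *region* is a nonempty set consisting of all $\theta\in\Theta$ with the same trace. The list of regions and their traces is the *certificate*.

## IV. Complexity Certification Analysis

We first bound the length of one run, then the number of working sets over all runs, and finally the number of regions.

*Lemma IV.1.* For every selection rule and every $\theta\in\Theta$,

$$
N(\theta)\le\sum_{j=0}^{\min\{n,\kappa-1\}}\binom{\kappa}{j}\le2^\kappa-1.\tag{5}
$$

*Proof:* We use the following theorem [13], [14]. Let $(X_i,Y_i)$, $i=1,\dots,t$, be pairs of sets with $\#X_i\le a$, $\#Y_i\le b$, and $X_i\cap Y_i=\emptyset$. If $X_i\cap Y_j\ne\emptyset$ whenever $i<j$, then $t\le\binom{a+b}{b}$.

Let $\mathcal V^q$ be the set of constraints violated at $z^q$. The sets $\mathcal V^q$ and $\mathcal A^q$ are disjoint subsets of $\mathcal C(z^q,\theta)$, so $\#\mathcal V^q+\#\mathcal A^q\le\kappa$. For $q<r$ we have $\mathcal V^q\cap\mathcal A^r\ne\emptyset$. Otherwise $z^q$ would satisfy the constraints in $\mathcal A^r$ at a lower cost than their minimizer $z^r$.

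Apply the theorem to the iterates with $\#\mathcal A^q=j$, taking $a=\kappa-j$ and $b=j$. There are at most $\binom\kappa j$ such iterates. Finally, $N(\theta)$ counts the iterates with $\mathcal V^q\neq\emptyset$, and these have $j\le\min\{n,\kappa-1\}$. ■

Different parameters may bring different constraints into contact. The next lemma shows that a small relaxation has few candidates for contact over the whole of $\Theta$.

*Lemma IV.2.* There are sets $\mathcal U(\mathcal B)\subseteq\mathcal K$, defined for all $\mathcal B\subseteq\mathcal K$ and independent of $\theta$, with the following properties.

1) If $\mathcal B\subseteq\mathcal A$, then $\mathcal U(\mathcal B)\subseteq\mathcal U(\mathcal A)$.
2) $\#\mathcal U(\mathcal B)\le(\kappa+1)(\#\mathcal B+n_\theta+1)$.
3) $\mathcal C(z_{\mathcal B}(\theta),\theta)\subseteq\mathcal U(\mathcal B)$ whenever $z_{\mathcal B}(\theta)$ is defined.

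*Proof:* Let $\phi$ satisfy (3), and let $Y_{\mathcal B}$ be the linear span of the vectors

$$
\phi\big(z^0(\theta)-H^{-1}G_{\mathcal B}'\lambda,\ \theta\big),\qquad\theta\in\mathbb R^{n_\theta},\ \lambda\in\mathbb R^{\#\mathcal B}.
$$

Since $\phi$ is affine, $\dim Y_{\mathcal B}\le\#\mathcal B+n_\theta+1$. Let $\Pi$ be the orthogonal projector onto $Y_{\mathcal B}$, and set

$$
\mathcal U(\mathcal B)=\{i:\Pi_{ii}>1/(\kappa+1)\}.
$$

Enlarging $\mathcal B$ enlarges the subspace and cannot decrease any $\Pi_{ii}$, which proves 1). The entries $\Pi_{ii}$ are nonnegative and sum to $\dim Y_{\mathcal B}$, which proves 2).

By the optimality conditions, $\bar\phi=\phi(z_{\mathcal B}(\theta),\theta)$ belongs to $Y_{\mathcal B}$. For $i$ in the contact set, the Cauchy–Schwarz inequality gives

$$
1\le\bar\phi_i^{\,2}=(\Pi_i\bar\phi)^2\le\Pi_{ii}\|\bar\phi\|^2.
$$

As $\|\bar\phi\|^2<\kappa+1$, this proves 3). ■

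Define

$$
\mu=\min\{m,(\kappa+1)(\kappa+n_\theta+1)\},\qquad\omega=\sum_{j=0}^{\kappa}\binom\mu j.
$$

Since $\kappa\le\mu\le2\kappa(\kappa+n_\theta+1)$, the estimate $\omega\le(\mathrm e\mu/\kappa)^\kappa$ yields

$$
\omega\le\big(2\mathrm e(\kappa+n_\theta+1)\big)^\kappa.\tag{6}
$$

Let $\mathbb A$ be the family of all working sets that occur at Step 2, for any parameter in $\Theta$ and any selection rule.

*Lemma IV.3.* $\#\mathbb A\le\omega$.

*Proof:* Let $\mathcal A\in\mathbb A$ occur for the parameter $\theta$. We claim that

$$
\mathcal U(\mathcal B)\cap(\mathcal A\setminus\mathcal B)\ne\emptyset\qquad\forall\,\mathcal B\subsetneq\mathcal A.\tag{7}
$$

If this fails, Lemma IV.2 shows that $z_{\mathcal B}(\theta)$ strictly satisfies every constraint in $\mathcal A\setminus\mathcal B$. Then $z_{\mathcal B}(\theta)=z_{\mathcal A}(\theta)$ by uniqueness of the minimizer. This is impossible, because all constraints in $\mathcal A$ are active at $z_{\mathcal A}(\theta)$.

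Encode $\mathcal A$ by a binary word as follows. Start with $\mathcal B=\emptyset$. While $\mathcal U(\mathcal B)$ contains an unexamined index, examine the lowest one. If it belongs to $\mathcal A$, write 1 and add it to $\mathcal B$. Otherwise write 0.

By (7), the procedure ends with $\mathcal B=\mathcal A$. Every examined index lies in $\mathcal U(\mathcal A)$, and $\#\mathcal A\le\kappa$. The word thus has length at most $\mu$ and at most $\kappa$ ones. Pad it with zeros to length $\mu$. Since $\mathcal U$ does not depend on $\theta$, replaying the procedure recovers $\mathcal A$ from the padded word. There are $\omega$ possible padded words. ■

*Lemma IV.4.* For either standard rule, the trace is determined on $\Theta$ by the signs of at most $2^{\kappa+1}\mu^3\omega$ affine functions of $\theta$. Each region is described by finitely many strict and nonstrict linear inequalities, and all primal and dual iterates are affine on it.

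*Proof:* Suppose an iteration starts from $\mathcal A\in\mathbb A$. Constraints outside $\mathcal U(\mathcal A)$ are then strictly satisfied. Steps 2 and 3 are decided by the signs of $g_i^{\mathcal A}$ and $g_i^{\mathcal A}-g_j^{\mathcal A}$ for $i,j\in\mathcal U(\mathcal A)$, which requires at most $\mu^2$ functions.

At a subsequent visit to Step 4, the working set is some $\mathcal B\subseteq\mathcal A$. The multiplier is supported on $\mathcal B\cup\{p\}$ and satisfies $(v-M\pi)_{\mathcal B}=0$. Therefore $\pi=\pi^{\mathcal B}(\theta)+\pi_p\delta$, with $\delta$ and $\sigma$ given by (4) for $(\mathcal B,p)$. Every defined step size has the form $\alpha_l=\tau_l(\theta)-\pi_p$, where

$$
\tau_l(\theta)=-\pi_l^{\mathcal B}(\theta)/\delta_l\quad(l\in\mathcal B),\qquad\tau_p(\theta)=g_p^{\mathcal B}(\theta)/\sigma.\tag{8}
$$

Which step sizes are defined depends only on $(\mathcal B,p)$. Step 6 is decided by the signs of the differences $\tau_l-\tau_j$, and it produces the affine multiplier $\pi^{\mathcal B}(\theta)+\tau_{l^*}(\theta)\delta$.

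There are at most $2^\kappa$ sets $\mathcal B$, and $p,l,j\in\mathcal U(\mathcal A)$. Each $\mathcal A$ thus contributes at most $\mu^2+2^\kappa\mu^3\le2^{\kappa+1}\mu^3$ functions. By induction on the steps, two parameters at which all these functions have the same signs have the same trace. Lemma IV.3 gives the count.

Given the preceding decisions, each outcome of Steps 2 and 3 together, or of Step 6, is a conjunction of linear inequalities. The tie rules determine which inequalities are strict. ■

*Theorem IV.5.* Let problem (2) have contact number $\kappa\ge1$ on $\Theta$.

1) For every selection rule, $N_{\max}\le2^\kappa-1$, and at most $(2\mathrm e(\kappa+n_\theta+1))^\kappa$ distinct working sets occur at Step 2 over all of $\Theta$.
2) For either standard rule, $\Theta$ is the disjoint union of
$$
S\le\big(2^{\kappa+2}\mu^3\omega+1\big)^{n_\theta}\le(\kappa+n_\theta)^{O(\kappa n_\theta)}\tag{9}
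$$
convex polyhedral regions, not necessarily closed. On each region all iterates are affine and $N$ is constant. The constant in the exponent is absolute.

*Proof:* Part 1) follows from Lemmas IV.1 and IV.3 and (6). A family of $L$ affine functions on $\mathbb R^d$ has at most $\sum_{j=0}^d2^j\binom Lj\le(2L+1)^d$ sign vectors in $\{-,0,+\}^L$. This is the usual bound on the number of faces of a hyperplane arrangement [18]. Lemma IV.4 and (6) give part 2). ■

Bound (5) replaces $m$ by $\kappa$ in the count of active sets used in [1, Lemma IV.1]. Part 2) adds a size bound to [1, Theorem IV.4]. There is a corresponding bound for the explicit solution of [19].

*Corollary IV.6.* The feasible part of $\Theta$ is covered by at most $(2\mathrm e(\kappa+n_\theta+1))^\kappa$ polyhedra on each of which the solution of (2) is affine.

*Proof:* Take the polyhedra $\{\theta\in\Theta:\pi^{\mathcal A}(\theta)\ge0,\ g^{\mathcal A}(\theta)\le0\}$ for $\mathcal A\in\mathbb A$. ■

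*Remark 1:* Small contact sets alone do not imply a small certificate. Let $\Theta$ be a regular $m$-gon, $H=G=I$, and $F=0$. Choose $v_i$ to be positive only near the $i$th vertex, with the sets $\{\theta\in\Theta:v_i(\theta)\ge0\}$ disjoint. Every relaxed optimum has at most one contact, but there are $m+1$ regions. This is why Definition 2 uses an affine map.

### A. Complexity Certification Algorithm

The enumeration below follows [1, Algorithms 2 and 3]. It also keeps regions with empty interior, so that parameters producing ties are certified. Each tuple carries its partial trace, and empty sets are discarded. Neither $\kappa$ nor $\phi$ has to be known.

**Algorithm 2: GI Certification.**

1. Initialize a stack with the tuple $(\Omega,\mathcal A,p,q)=(\Theta,\emptyset,0,0)$. While the stack is nonempty, extract a tuple and apply the appropriate step below.
2. If $p=0$, output $\{\theta\in\Omega:g^{\mathcal A}(\theta)\le0\}$ as optimal with count $q$. For each $i\notin\mathcal A$, push $(\Omega_i,\mathcal A,i,q+1)$, where $\Omega_i$ is the part of $\Omega$ on which the rule selects $i$.
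3. If $p\ne0$ and no step size is defined for $(\mathcal A,p)$, output $\Omega$ as infeasible with count $q$.
4. Otherwise, use (8) to split $\Omega$ into the sets $\Omega_l$ on which $l^*=l$. Push $(\Omega_p,\mathcal A\cup\{p\},0,q)$ and, for $l\ne p$, push $(\Omega_l,\mathcal A\setminus\{l\},p,q)$.

*Proposition IV.7.* Let the data of (2) and the inequalities defining $\Theta$ be rational, with total encoding length $\ell$. For either standard rule, Algorithm 2 computes the certificate, $N_{\max}$, and a parameter attaining it, in $(\kappa+n_\theta)^{O(\kappa n_\theta)}\ell^{O(1)}$ bit operations.

*Proof:* Correctness follows from the proof of Lemma IV.4. A run makes $N(\theta)$ selections and at most as many additions and removals. By (5), at most $3\cdot2^\kappa S$ tuples are processed, and each generates at most $m+1$ candidate sets.

A candidate is described by $\Theta$ and $O(m2^\kappa)$ further inequalities. By (4) and (8), their coefficients are obtained directly from the input by a fixed number of matrix products and inversions. Their encoding length is thus polynomial in $\ell$, regardless of the iteration number.

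One linear program tests a candidate for emptiness and finds a point in it: maximize a common slack, capped at one, in the strict inequalities. Polynomial-time linear programming and (9) complete the proof. ■

Any operation count determined by the trace, such as the flop count of [1], is constant on each region. Its exact maximum can therefore be read from the same certificate.

## V. Certified MPC for All Horizons

### A. Contact Number and Optimal Cost

*Proposition V.1.* Let (2) be feasible on $\Theta$. Suppose that, up to a positive factor and an additive function of $\theta$, its cost is $\|\psi(z,\theta)\|^2$ with $\psi$ affine. Let the optimal value of $\|\psi\|^2$ be at most $J$ on $\Theta$. If all but $m_0$ constraints can be scaled to the form $E\psi(z,\theta)\le s(\theta)$, with $s\ge\mathbf 1$ on $\Theta$, then

$$
\kappa\le m_0+\|E\|^2J.
$$

*Proof:* Let $\phi=E\psi$ on these constraints and $\phi_i=1$ on the others. A contact implies $\phi_i\ge1$. Removing constraints cannot increase the optimal cost, so $\|\psi\|^2\le J$ at every relaxed optimum. ■

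In (1), let $\psi$ collect the weighted errors and input increments. Suppose that the weights are nonsingular and that $r$, $u_r$, and $0$ satisfy the inequalities of $\mathbb Y$, $\mathbb U$, and $\mathbb D$ with a uniform positive margin. Then $m_0=0$, and $E$ is block diagonal with three distinct blocks. Its norm does not depend on the horizons or on the prediction model.

For example, take diagonal weights and upper and lower bounds on each signal. If reaching any bound costs at least $c$ in the corresponding scalar term of (1), then $\kappa\le2J/c$ for any number of states, inputs, and outputs.

### B. Dependence on the Horizon

For a horizon $T$ and a weight $P\succeq0$, let $\mathrm{QP}(T,P)$ be the problem

$$
\begin{aligned}
\min_{u_0,\dots,u_{T-1}}\ &x_T'Px_T+\sum_{t=0}^{T-1}\big(\|Qx_t\|^2+\|Ru_t\|^2\big)\\
\text{s.t. }&x_0=X\theta,\quad x_{t+1}=Ax_t+Bu_t,\quad Cx_t+Du_t\le s(\theta)\quad(0\le t<T),
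\end{aligned}
$$

with constraints numbered by time and then by row.

*Assumption 1:* The pair $(A,B)$ is stabilizable, $(Q,A)$ is detectable, and $R$ is nonsingular. The set $\Theta$ is a polytope, and $s$ is affine with $s\ge\mathbf 1$ on $\Theta$.

The variables are deviations from a set-point, which may depend on $\theta$. Up to a common scaling of the constraints, $s\ge\mathbf 1$ says that the set-point is strictly admissible.

Choose $K_o$ so that $A-K_oQ$ is Schur stable. Writing $x_{t+1}=(A-K_oQ)x_t+K_oQx_t+Bu_t$ gives a constant $c_1$, independent of $T$, such that every trajectory satisfies

$$
\sum_{t\le T}\|x_t\|^2+\sum_{t<T}\|Cx_t+Du_t\|^2\le c_1\Big(\|x_0\|^2+\sum_{t<T}\big(\|Qx_t\|^2+\|Ru_t\|^2\big)\Big).\tag{10}
$$

Next choose $K$ so that $A+BK$ is Schur stable, and write $u_t=Kx_t+\nu_t$. There is a constant $c_2$, independent of $T$, such that the cost, including its terminal term, is at most

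$$
c_2\big(\|x_0\|^2+\|\nu\|^2\big).\tag{11}
$$

In the variables $\nu$, constraint $a$ at time $t$ has the row

$$
\Gamma_{t,a}=(\gamma_{a,t},\gamma_{a,t-1},\dots,\gamma_{a,0},0,\dots),
$$

where $\gamma_{a,0}=D_a$ and $\gamma_{a,j}=(C+DK)_a(A+BK)^{j-1}B$ for $j\ge1$.

*Lemma V.2.* For each $k$ there is $\beta_k>0$ such that the Gram matrix of any linearly independent family of at most $k$ rows $\Gamma_{t,a}$ has all its eigenvalues at least $\beta_k$.

*Proof:* Otherwise there is a sequence of such families whose smallest eigenvalues tend to zero. Pass to a subsequence along which the size and the row types $a$ are fixed and each time index is nondecreasing. We may also arrange that each difference of two time indices is constant or diverges in absolute value.

Group the rows whose time differences are constant. Inner products between different groups tend to zero, because $\gamma_{a,j}$ decays geometrically in $j$. Moving a group forward in time prepends columns to its matrix. Its Gram matrix therefore dominates the one in the first family, which is positive definite. The smallest eigenvalues thus have a positive lower limit, a contradiction. ■

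Let $x'P_jx$ be the unconstrained optimal cost with horizon $j$ and terminal weight $P$. Thus $P_0=P,P_1,\dots$ are the Riccati iterates.

*Theorem V.3.* Under Assumption 1, the following are equivalent.

a) For each vertex of $\Theta$, there is an infinite trajectory that satisfies the constraints and has a finite sum of stage costs.

b) Every $\mathrm{QP}(T,P)$ is feasible on $\Theta$, and the contact number is bounded in $T$.

c) Every $\mathrm{QP}(T,P)$ is feasible on $\Theta$, and $N_{\max}$ is bounded in $T$ for at least one selection rule.

Suppose these conditions hold. Then $N_{\max}$ is bounded in $T$ for all rules, and so is $S$ for the standard rules. Moreover, $\|x_0\|^2$ plus the optimal cost has a finite upper bound $J$ over all $T$ and $\theta\in\Theta$. Put

$$
T_0=\lfloor c_1^2(1+c_2)J\rfloor+1.
$$

For either standard rule and every $T\ge T_0$, the problems $\mathrm{QP}(T,P)$ and $\mathrm{QP}(T_0,P_{T-T_0})$ have the same certificate. In particular, if $P$ solves the algebraic Riccati equation, all horizons $T\ge T_0$ have the same certificate.

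*Proof:* Assume a). Truncating the given trajectories, and bounding the terminal term by (10), shows that the optimal costs at the vertices are bounded in $T$. By convexity, feasibility and this bound extend to $\Theta$, so $J$ exists. The map $\phi=(Cx_t+Du_t)_{t<T}$ is at least one at contacts. By (10), it satisfies $\|\phi\|^2\le c_1J$ at relaxed optima. This proves b). Theorem IV.5 then gives c) and the bounds on $N_{\max}$ and $S$.

Assume c), with $N_{\max}\le k$ for all $T$, and fix $\theta$. The final working set $\mathcal A$ has at most $k$ independent rows. They remain independent under the invertible change of variables from $u$ to $\nu$. As equalities they read $\Gamma_{\mathcal A}\nu=b$, where the entries of $b$ are bounded independently of $T$. By Lemma V.2, this system has a solution with $\|\nu\|^2\le\|b\|^2/\beta_k$.

Since the optimizer is $z_{\mathcal A}(\theta)$, (11) now bounds the optimal cost uniformly in $T$. The optimal inputs are therefore uniformly bounded. A diagonal subsequence converges to an infinite admissible trajectory, whose cost is finite by Fatou's lemma. This proves a).

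For the last part we apply the tail argument of [9], [10] to every relaxation. Let $T\ge T_0$ and take a relaxed optimum. By (10), some $t<T_0$ has $\|x_t\|^2\le c_1J/T_0$. By (11), the unconstrained optimal continuation from $x_t$ costs at most $c_2\|x_t\|^2$. Along that continuation, (10) gives

$$
\sum_{j=t}^{T-1}\|Cx_j+Du_j\|^2\le c_1(1+c_2)\|x_t\|^2<1.
$$

It thus satisfies all constraints from time $t$ onward strictly. Substituting it for the tail of the relaxed optimum preserves the earlier constraints and does not increase the cost. By uniqueness, it is that tail.

By Lemma III.1, constraints at times $T_0$ and later are consequently never violated at Step 2, and deleting them changes no trace. The remaining constraints do not involve $u_{T_0},\dots,u_{T-1}$. Minimizing over these inputs produces $\mathrm{QP}(T_0,P_{T-T_0})$. For each $\pi$, this leaves the first $T_0$ inputs of the Lagrangian minimizer unchanged. It therefore preserves $v$ and $M$, which are the only data used by Algorithm 1. ■

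## VI. Examples

The following families show how far the bounds of Section IV can be improved.

### A. Number of Iterations and Regions

The first family makes the solver traverse a binary tree and read $k$ bits of one parameter at each leaf. The separation of scales and the folding map are familiar from lower bounds for the simplex method and for parametric programming [20], [21]. The new requirement is to keep the contact number small.

*Theorem VI.1.* Let $h,k\ge0$ be integers with $h+k\ge1$, and let $1\le n_\theta\le2^h$. There is a problem (2), feasible on $\Theta=[-1,1]^{n_\theta}$, with $\kappa\le h+k$ and the following property. For both standard rules, $N_{\max}\ge2^h-1$ and at least $2^{kn_\theta}$ regions have nonempty interior.

*Proof:* *1) Construction.* A *node* is a binary word $x$ of length less than $h$, and its depth is its length. A *leaf* is a word $\xi$ of length $h$. There is one constraint for each node and one for each pair $(\xi,l)$, $1\le l\le k$. The depth of $(\xi,l)$ is $h+l$. Number the constraints by nonincreasing depth, and choose a map $j$ from the leaves onto $\{1,\dots,n_\theta\}$.

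Define affine functions of $(\pi,\theta)$ by

$$
\begin{gathered}
\rho_\emptyset=1,\qquad\rho_{x1}=\pi_x,\qquad\rho_{x0}=\rho_x-\pi_x,\\
t_{\xi,1}=\theta_{j(\xi)},\qquad t_{\xi,l+1}=4\pi_{\xi,l}-2t_{\xi,l}-1,\\
a_x=2\rho_x-1,\qquad a_{\xi,l}=t_{\xi,l}-2^k(1-\rho_\xi).
\end{gathered}
$$

Write $a=b(\theta)-\Lambda\pi$. Each $a_i$ involves only multipliers of smaller depth. For $\varepsilon>0$, put

$$
\Delta=\operatorname{diag}\big(\varepsilon^{\operatorname{depth}(i)}\big),\qquad M=\Delta+\Delta\Lambda+\Lambda'\Delta.
$$

As $\varepsilon\to0$, we have $\Delta^{-1/2}M\Delta^{-1/2}\to I$ and $\Delta^{-1}M\to I+\Lambda$. In particular, $M\succ0$ for small $\varepsilon$. Take $H=M^{-1}$, $F=0$, and $g=z+\Delta b(\theta)$. This QP is always feasible, and $\pi=-Hz$.

*2) The limit.* For every $\mathcal A$, the pair $(\pi^{\mathcal A},\Delta^{-1}g^{\mathcal A})$ converges uniformly on $\Theta$ to $(\hat\pi,\hat g)$. Here $\hat\pi$ is defined recursively by $\hat\pi_i=a_i(\hat\pi,\theta)$ for $i\in\mathcal A$ and $\hat\pi_i=0$ otherwise, and $\hat g=a(\hat\pi,\theta)-\hat\pi$.

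Associate a leaf $\xi=\xi(\mathcal A)$ with $\mathcal A$ by starting from the empty word and repeatedly appending 1 if the current word is in $\mathcal A$, and 0 otherwise. Let $\mathcal P(\xi)$ consist of the $h$ proper prefixes of $\xi$ and the $k$ pairs $(\xi,l)$.

Suppose $\hat\pi\ge0$. A node with $\rho_x=0$ has $a_x=-1$, so it is not in $\mathcal A$ and both its children have $\rho=0$. A node with $\rho_x=1$ has $a_x=1$. It passes the value one to $x1$ if $x\in\mathcal A$ and to $x0$ otherwise, and zero to the other child. By induction, $\rho$ is one on the prefixes of $\xi$, including $\xi$, and zero on all other words.

For a leaf $\zeta\ne\xi$, induction on $l$ gives $|t_{\zeta,l}|\le2^l-1$, then $a_{\zeta,l}\le-1$, and then $\hat\pi_{\zeta,l}=0$. Hence $\hat g\le-1$ outside $\mathcal P(\xi)$, while $\hat g=1$ on the nodes of $\mathcal P(\xi)\setminus\mathcal A$.

If in addition $\hat g_{\xi,l}\le0$ for all $l$, then $\hat\pi_{\xi,l}=\max\{0,t_{\xi,l}\}$, so that $t_{\xi,l+1}=2|t_{\xi,l}|-1$. The map $t\mapsto2|t|-1$ sends each half of $[-1,1]$ onto $[-1,1]$. Each of the $2^k$ strict sign patterns of the first $k$ terms of its orbits therefore occurs on a closed interval of positive length. Fix one such interval per pattern, and call their $2^{kn_\theta}$ products *boxes*.

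*3) Small positive $\varepsilon$.* Fix a small $\eta>0$. For all sufficiently small $\varepsilon$, every $(\mathcal A,\theta)$ with $\pi^{\mathcal A}(\theta)\ge0$ has the following properties, where $\xi=\xi(\mathcal A)$.

i) The contact set, and hence $\mathcal A$, is contained in $\mathcal P(\xi)$. The nodes of $\mathcal P(\xi)\setminus\mathcal A$ are violated.

ii) The values of $\rho$ are within $\eta$ of the zeros and ones found above.

iii) If $\theta$ is in a box and no pair $(\xi,l)$ is violated, then $(\xi,l)\in\mathcal A$ exactly when the $l$th sign in the pattern of $\theta_{j(\xi)}$ is positive.

Otherwise, take counterexamples with $\varepsilon\to0$, with $\mathcal A$ fixed, and with $\theta$ convergent, inside a fixed box in case iii). The limit has $\hat\pi\ge0$ and contradicts part 2).

Every relaxed optimum has multiplier $\pi^{\mathcal A}(\theta)\ge0$, where $\mathcal A$ is the support of that multiplier. The functions $\phi_x=\rho_x/(1-\eta)$ and $\phi_{\zeta,l}=\rho_\zeta/(1-\eta)$ are affine in $z$. By i) and ii), they are at least one on the contact set, and

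$$
\|\phi\|^2\le\frac{(h+k)(1+\eta)^2+m\eta^2}{(1-\eta)^2}<h+k+1
$$

for small $\eta$. Thus $\kappa\le h+k$.

*4) The first-violated rule.* The run starts at the leaf $0\cdots0$. If a pair $(\xi,l)$ of the current leaf is violated, such a pair is selected. It belongs to the next working set, so by i) the leaf stays the same.

If no pair is violated and $\xi=1\cdots1$, the run stops. If no pair is violated and $\xi=x01\cdots1$, the node $x$ is selected. The next working set contains $x$ and is contained in $\mathcal A\cup\{x\}$. By i), its leaf begins with $x1$. No node beginning with $x1$ is in $\mathcal A$, so this leaf is $x10\cdots0$.

The run therefore visits all $2^h$ leaves, and $N(\theta)\ge2^h-1$. If $\theta$ is in a box, iii) applies to the last working set at each leaf. Hence parameters in different boxes have different traces.

*5) The most-violated rule.* In each box, choose a closed ball of positive radius on which every $g_i^{\mathcal A}$ is either identically zero or nowhere zero. Multiply the $i$th constraint by $c^{-i}$. This preserves $\kappa$ and the signs of all $\pi_i^{\mathcal A}$ and $g_i^{\mathcal A}$, and therefore i) and iii). For large $c$, the two rules select the same index on these balls, so part 4) applies there to both. Each ball meets a region with nonempty interior, and different balls meet different regions. ■

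Taking $k=0$ and comparing with (5) gives $\kappa=h$ and $N_{\max}=2^\kappa-1$. The iteration bound in Theorem IV.5 is thus attained for every $\kappa$.

For $n_\theta\le2^\kappa$, taking $h=\lceil\log_2n_\theta\rceil$ gives a problem with contact number at most $\kappa$ and

$$
S\ge2^{(\kappa-\lceil\log_2n_\theta\rceil)n_\theta}.
$$

For $n_\theta\le2^{\kappa/2}$, this matches (9) up to a factor $O(\log(\kappa+n_\theta))$ in the exponent.

### B. Dependence on the Number of Parameters

One might hope to compute $N_{\max}$ without listing the regions, and so remove $n_\theta$ from the exponential factor in Proposition IV.7. A standard complexity assumption rules this out.

*Proposition VI.2.* Unless $\mathrm{FPT}=\mathrm W[1]$, for no selection rule and no computable function $\Phi$ can $N_{\max}$ be computed in time $\Phi(\kappa)\ell^{O(1)}$.

*Proof:* Given a graph on $\{1,\dots,m\}$ and an integer $k$, let

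$$
\Theta=\Big\{\theta\in[0,1]^m:\ \sum_i\theta_i\le k,\ \ \theta_i+\theta_j\le1\text{ for every edge }ij\Big\}.
$$

Take $H=I$, $F=0$, and $g=z+\theta-\frac12\mathbf 1$. Relaxed optima have $z\le0$, so $\phi=2\theta$ gives $\kappa\le4k$.

Algorithm 1 adds exactly the indices with $\theta_i>1/2$, each once, and these indices form an independent set. Conversely, the indicator vector of an independent set of size $k$ lies in $\Theta$. Thus $N_{\max}\ge k$ if and only if the graph has an independent set of size $k$. Deciding this is $\mathrm W[1]$-hard [22]. ■

## VII. Conclusion

For the cold-started GI method in exact arithmetic, the contact number gives a sharp bound on the number of iterations. Together with the number of parameters, it also bounds the size of the exact certificate for the standard rules. The numbers of variables and constraints enter the certification time only through a polynomial factor. Under Assumption 1, a finite infinite-horizon cost makes the iteration and region bounds uniform in the MPC horizon, and with the Riccati terminal weight one certificate covers all long horizons.

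The bounds are exponential in $\kappa$, so they promise no saving when $\kappa$ is comparable to $m$. Warm starts and rounding errors are not covered, and whether the logarithmic factor in the exponent of (9) is necessary remains open.
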